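# Polynomial Learnability Requires Locality of Formal Grammars

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which constraints on the structure of grammars make them polynomially learnable from examples. A "structural constraint" is any condition that ignores terminal symbols and is preserved when parts of a grammar are deleted or contracted. We show that every such constraint falls on one of two sides. If it bounds a quantity we call "essential locality", then its grammars are polynomially learnable, and all their languages are k-local in the sense of Abe for a single k. Otherwise its grammars are not polynomially learnable with any kind of hypothesis, assuming the subexponential hardness of learning with errors. For learning from statistical queries, the same division holds with no assumption. The result covers both context free and mildly context sensitive grammars.

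## 1 Introduction

A recurring proposal in the theory of language acquisition is that learning is feasible because the form of possible grammars is constrained. Valiant's model [23] makes the proposal precise. It also shows that some constraint is needed, since even finite automata are cryptographically hard to learn in it [13]. Abe [1, 2] found a constraint that suffices. A grammar is "k-local" if each derivation contains at most k kinds of rewriting, and k-local context free and mildly context sensitive grammars are polynomially learnable.

Locality is a severe requirement, and there are many other candidates. One might bound the number of nonterminals, the number of rules or the depth of derivations. One might forbid recursion, or require the dependencies between nonterminals to be planar or treelike. Later work has not said which of these, or of their combinations, would do. The positive results of Miyano, Shinohara and Shinohara [16] bound both the number and the size of the clauses in a formal system. Those of distributional learning [7, 8] restrict the behaviour of terminal strings and change the criterion of learning. Negative results such as [3, 13] treat one class at a time. Complete classifications are known for Boolean formulas over a fixed basis (Dalmau [10], ten Cate [22]), but to our knowledge none has been given for grammars.

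In this paper we classify all constraints that ignore terminal symbols and are closed under a natural notion of minor. These include every candidate just listed. The answer is a converse to Abe's theorem: *under a standard cryptographic assumption, a constraint of this kind gives polynomial learnability only if it forces locality.* The main step is a structure theorem, by which every sufficiently nonlocal grammar contains one of five kinds of obstruction. We then show that each kind is hard to learn over a two letter alphabet. One consequence is that grammars with one nonterminal and two rules are already as hard to learn as DNF formulas.

## 2 Polynomial Learnability

We fix a finite alphabet containing the letters $a$ and $b$, and write $\lambda$ for the empty string. The size of a grammar is the total number of symbols in its rules.

**Definition 2.1** *A class of grammars is* polynomially learnable *if some algorithm has the following property, for every $G$ in the class and every distribution on strings. From $\mathrm{poly}(size(G),1/\epsilon,1/\delta)$ independent examples labeled by $L(G)$, in time polynomial in the length of the sample, it outputs a hypothesis which with probability at least $1-\delta$ has error at most $\epsilon$.*

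This is the criterion of [1]. Our negative results hold even if the hypothesis is an arbitrary polynomial time program and the number of examples may also depend polynomially on their length.

A *statistical query* learner [12] sees no examples. It is given bounds on the size of the grammar and the length of the strings. It may ask for the probability of any polynomial time property of a labeled example, to within an inverse polynomial tolerance, and it must run in polynomial time.

We use two Boolean learning problems.

- **DNF:** learn an $s$-term DNF formula on $m$ variables in time polynomial in $m$ and $s$.
- **JUNTA:** given the truth table of $g:\{0,1\}^k\to\{0,1\}$, learn $g(x_{v_1},\dots,x_{v_k})$, where $v_1,\dots,v_k\le m$ are unknown, in time polynomial in $m$ and $2^k$.

The second is a special case of the first. Following [17], a problem *reduces* to a class of grammars if there is a polynomial time map $x\mapsto y(x)$, independent of the unknown target, with the following property: each target has a polynomial size grammar $G$ in the class that labels $y(x)$ as the target labels $x$. The two labels may be exchanged throughout. Reductions transfer learners of both kinds.

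Our assumption is the weaker of the two forms of learning with errors used by Vardi [24]. For a dimension $\nu$, let $q=\nu^2$ and $N=(\nu+1)\lceil\log_2q\rceil+2\nu$. Let $A\in\mathbb Z_q^{N\times\nu}$ and $s\in\mathbb Z_q^\nu$ be uniform. Let $e$ have independent discrete Gaussian entries of width $C\sqrt\nu$, for a large constant $C$.

**Assumption 2.1** *For some $\gamma\in(1/2,1)$, no algorithm running in time $2^{O(\nu^\gamma)}$ distinguishes $(A,As+e)$ from a uniform pair with advantage above $1/10$ for all large $\nu$.*

**Lemma 2.1 (Vardi)** *Under Assumption 2.1, JUNTA has no polynomial time learner.*

**Proof:** The statement in [24] does not give $g$ to the learner, so we repeat the argument, which builds on [14, 18]. Given $(A,z)$, generate an example by drawing $r\in\{0,1\}^N$ and a label $\sigma\in\{0,1\}$ uniformly, and setting $u=A^\top r$ and $w=z^\top r+\sigma\lfloor q/2\rfloor$. Cut $u$ into blocks $u_j$ of length $\lceil\sqrt\nu\rceil$. The example lists in binary $w$ and the residues $\langle u_j,v\rangle$, for every $j$ and every vector $v$ of that length.

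Suppose $z=As+e$. By Markov's inequality, $\|e\|_1<q/8$ with probability $1-o(1)$. In that event $\sigma$ is always a fixed function of $w-\sum_j\langle u_j,s_j\rangle \bmod q$. This is a known function of $O(\sqrt\nu\log\nu)$ of the $2^{O(\sqrt\nu\log\nu)}$ listed bits. A learner with $\epsilon=\delta=1/10$ therefore predicts a fresh label with probability at least $0.8-o(1)$, in time $2^{O(\sqrt\nu\log\nu)}$.

If $(A,z)$ is uniform, the leftover hash lemma makes a fresh $(u,w)$ statistically independent of $(A,z,\sigma)$, up to distance $2^{-\nu}$. The prediction then succeeds with probability $1/2+o(1)$, so the two cases are distinguished. □

## 3 Structural Constraints and Essential Locality

The rules of a grammar form a multiset, so two distinct rules may look alike. Target grammars and their minors are *trim*: every rule is used in some complete derivation. As in [1], a derivation is a tree whose nodes are labeled by rules.

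An *occurrence* is an occurrence of a nonterminal in the body of a rule, and the *arity* of a rule is its number of occurrences. We regard each occurrence as an *edge* from the head of its rule to the nonterminal that occurs. Paths and cycles in this directed graph do not repeat vertices, while walks may. A loop counts as a cycle.

A nonterminal with at least two rules is a *choice*. Every cycle contains a choice, since otherwise its vertices would have no finite derivation. A nonterminal is *flexible* if it is or can reach a choice. Equivalently, at least two derivation trees start from it.

A *skeleton* is a grammar without terminals. A *filling* of it is obtained by inserting arbitrary terminal strings into the bodies of its rules. This separation of form from content is in the spirit of grammar forms [9].

**Definition 3.1** *A* minor *of a skeleton is obtained by repeating the following operations.*

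1. Deletion: *delete any rules and occurrences, make any nonterminal the start symbol, and discard what is unreachable. The result must be trim.*
2. Contraction: *if the only rule of $A$ is $A\to B$, remove it and identify $A$ with $B$.*

*A* structural constraint *is a class $\mathcal K$ of skeletons, taken up to renaming, that is closed under minors. We write $CFG(\mathcal K)$ for the class of all fillings of its members.*

**Example 3.1** Upper bounds on the number of nonterminals, the number of rules, the arity, the depth of derivations, or the number of distinct rules in a derivation are structural constraints. So are linearity, nonrecursiveness, and planarity or bounded treewidth of the graph. So are all unions and intersections of structural constraints.

Some closure condition is needed. Otherwise a family of finite languages could be made learnable just by padding its grammars with enough unary rules.

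For derivations $\tau,\tau'$ of $G$, let $G[\tau,\tau']$ consist of the rules used in either. We call $G[\tau]=G[\tau,\tau]$ the *support* of $\tau$.

**Definition 3.2** *For a rule $r$ of a grammar $H$, let $f_H(r)$ count the occurrences in $r$ of nonterminals flexible in $H$. Put*
$$\deg_H(A)=\sum_{r\text{ a rule of }A}\max(1,f_H(r)),\qquad \beta(H)=\sum_A(\deg_H(A)-1).$$
*The* essential locality *of $G$ is $loc(G)=\max_{\tau,\tau'}\beta(G[\tau,\tau'])$.*

Thus $loc(G)$ measures how much branching two derivations can exhibit together, and it depends only on the skeleton. Contraction leaves it unchanged. Deletion cannot increase it, because derivations of the smaller skeleton extend to derivations of the larger. Hence "$loc\le k$" is itself a structural constraint.

**Example 3.2** A grammar is k-local [1] if each derivation contains at most $k$ distinct triples (parent rule, position, child rule). Each support then has at most $k+1$ rules and $k$ occurrences, so $loc\le4k+1$. In contrast, the grammar with rules $A_i\to aA_{i+1}\mid bA_{i+1}$ for $i\le n$ and $A_{n+1}\to\lambda$ has essential locality $n$, although each single support has $\beta=0$.

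We can now state the main result.

**Theorem 3.1** *Let $\mathcal K$ be a structural constraint.*

*(i) If $loc$ is bounded on $\mathcal K$, then for some $k'$ every language of $CFG(\mathcal K)$ is $k'$-local, and $CFG(\mathcal K)$ is polynomially learnable by $k'$-local grammars. It is also learnable from statistical queries.*

*(ii) If $loc$ is unbounded on $\mathcal K$, then $CFG(\mathcal K)$ is not learnable from statistical queries. Moreover JUNTA reduces to it, so under Assumption 2.1 it is not polynomially learnable.*

Part (i) is proved in Section 4, and part (ii) in Sections 6 and 7.

## 4 Essentially Local Grammars Are Polynomially Learnable

As in [1], a grammar is *$j$-simple* if it has at most $j$ rules and at most $j$ occurrences. Its *strings* are the maximal terminal segments of its rule bodies. A *straight line program* is a grammar without choices, which therefore generates one string.

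**Lemma 4.1 (Normal Form)** *Let $k\ge1$, $loc(G)\le k$ and $size(G)=n$. Then $L(G)$ is the union of the languages of $(n+1)^{O(k^2)}$ grammars, its* components, *with the following properties.*

1. *Each component is $(2k+1)$-simple.*
2. *Each string of a component has a straight line program of size $O(n)$.*
3. *Each $y\in L(G)$ is generated by a component all of whose strings are factors of $y$.*

**Proof:** Clearly $L(G)$ is the union of the languages of the supports. Steps 1 to 3 count the supports, and Step 4 turns each into a component. Unless qualified, "flexible" means flexible in $G$.

**Step 1.** *For each $\tau$, the value $\beta(G[\tau])$ remains at most $k$ when computed with flexibility in $G$.*

Consider the nonterminals of $G[\tau]$ that are flexible in $G$ but not in $G[\tau]$. They lie on no cycle of $G[\tau]$. Call one *lowest* if it reaches no other in $G[\tau]$. The nodes of $\tau$ with lowest heads are pairwise incomparable. Replace the subtree at each by a different tree with the same head, obtaining $\tau'$. In $G[\tau,\tau']$ the lowest nonterminals are flexible, and hence so are all those considered. The value in question is thus at most $\beta(G[\tau,\tau'])\le k$.

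**Step 2.** *At most $(n+1)^{k+2}$ paths of $G$ end in a flexible nonterminal.*

Call a path *unique* if no other path has the same ends. Decompose a given path greedily as $P=P_0e_1P_1\cdots e_hP_h$, where each $P_i$ is unique and possibly empty, $e_i$ is an edge, and $P_{i-1}e_i$ is not unique. Replace each $P_{i-1}e_i$ by another path with the same ends, obtaining a walk $P'$. Each replacement departs from the original at some vertex of $P_{i-1}$, and these $h$ vertices are distinct.

Extend $P$ and $P'$ to derivations $\tau$ and $\tau'$ that have different subtrees at the final vertex. All vertices of both walks are then flexible in $G[\tau,\tau']$, so the $h$ points of departure have degree at least two. Hence $h\le k$. Finally, $P$ is determined by its ends and $e_1,\dots,e_h$.

**Step 3.** Compute degrees in $G[\tau]$ as in Step 1, and call a nonterminal *major* if its degree is at least two. The degrees of the major nonterminals sum to at most $2k$. They therefore have at most $2k$ rules, containing at most $2k$ flexible occurrences. Every other nonterminal has one rule in $G[\tau]$, containing at most one flexible occurrence.

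Begin at the target of one of these $2k$ occurrences, or at the start symbol if it is flexible. Follow flexible occurrences until a major nonterminal is reached or none is available. This gives at most $2k+1$ paths, which contain all flexible nonterminals of $G[\tau]$.

The support is determined by these paths, the rules at their nonmajor ends, and the rules of the major nonterminals, because inflexible nonterminals have only one rule in $G$. By Step 2 there are $(n+1)^{O(k^2)}$ supports.

**Step 4.** Add a new start rule $S'\to S$ to $G[\tau]$, and eliminate the old nonmajor nonterminals by substitution. Each expands either to a terminal string or to $uBv$, with $B$ major and $u,v$ terminal. The result is equivalent to $G[\tau]$ and is $(2k+1)$-simple. All its rules are used in the derivation corresponding to $\tau$, so its strings are factors of the yield of $\tau$.

Introduce a symbol for each of the one or two terminal pieces of each expansion. Each piece is a concatenation of terminals of the relevant rule and pieces belonging to its occurrences. These equations have total size $O(n)$ and give the required programs. □

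A derivation in a disjoint union of $(2k+1)$-simple grammars contains at most $k'=(2k+1)^2+1$ distinct triples. So $L(G)$ is $k'$-local.

**Theorem 4.1** *For each $k$, the grammars with $loc\le k$ are polynomially learnable by $k'$-local grammars, and are learnable from statistical queries.*

**Proof:** For the first assertion we follow Abe's covering algorithm, with different weights. Given $m$ examples of total length $l$, list the $l^{O(k)}$ grammars that are $(2k+1)$-simple and whose strings are factors of positive examples. Discard those that generate a negative example. Weight each remaining candidate by the length of a self-delimiting binary code giving its skeleton and the LZ77 parse of each string.

The LZ77 parse of a string has no more phrases than the size of any straight line program for it [20]. A string with a program of size $O(n)$ has length $2^{O(n)}$, so each component has weight $O(n^2)$. By Lemma 4.1, the positive examples have a cover by candidates of total weight polynomial in $n$. The greedy algorithm for weighted set cover comes within a factor $1+\ln m$ of the optimum [6]. Output the disjoint union of the candidates it selects.

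This hypothesis is consistent with the sample and has a code of at most $B=\mathrm{poly}(n)(1+\ln m)$ bits. As in [5], the probability that some consistent hypothesis with so short a code has error above $\epsilon$ is at most $2^{B+1}e^{-\epsilon m}$. This is below $\delta$ for polynomially large $m$.

For statistical queries, let $l$ bound the length of a string, let $N$ bound the number of components, and put $\eta=\epsilon/(2N)$. Assign each positive string a component as in property 3. Call a component *heavy* if it is assigned with probability at least $\eta$. The other components account for probability at most $\epsilon/2$.

Build a set of strings by extending them one letter at a time. Estimate to within $\eta/4$ the probability that a string is a factor of the example, and retain it if the estimate is at least $3\eta/4$. This retains every string of every heavy component, and at most $2(l+1)^2/\eta$ strings in all.

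Form the $J$ candidates that use these strings. Estimate to within $\epsilon/(4J)$ the probability that the example is negative and generated by a given candidate. Output the union of the candidates whose estimate is at most $\epsilon/(4J)$. All heavy components are included, and false positives have probability at most $\epsilon/2$.

Q.E.D.

## 5 Extension to Mildly Context Sensitive Languages

In a nondeleting multiple context free grammar of dimension $d$ [21], each nonterminal derives tuples of at most $d$ strings. A rule concatenates terminals and the entries of the tuples derived by $B_1,\dots,B_r$, using each entry exactly once, to form a tuple for $A$. The skeleton of this rule is $A\to B_1\cdots B_r$. Abe's ranked node rewriting grammars of rank $j$ can be read as such grammars with $d=j+1$. The case $j=1$ gives the tree adjoining languages.

**Theorem 5.1** *For each $d$, Theorem 3.1 holds for the nondeleting multiple context free grammars of dimension at most $d$ with skeleton in $\mathcal K$.*

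**Proof:** Part (ii) is inherited from the context free case. For part (i), Steps 1 to 3 of Lemma 4.1 concern only the skeleton. In Step 4, a nonmajor nonterminal now expands to a tuple of at most $d$ strings containing at most $d$ variables, and so has at most $2d$ terminal pieces. The straight line programs have size $O(dn)$. The strings are factors of the yield because no rule deletes an entry.

Apart from its $O(dk)$ strings, a component has one of finitely many forms. Membership is decidable in polynomial time for bounded dimension and arity [21]. Both algorithms of Theorem 4.1 therefore apply. □

## 6 Nonlocal Grammars Contain Obstructions

A *switch* is a nonterminal with exactly two rules, both with empty body. A set of rules is *free* if every finite sequence of them arises from some derivation, by listing its rules in preorder and omitting those outside the set.

**Definition 6.1** *The* obstructions of order $n\ge2$ *are the following skeletons.*

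1. Chains: *either $A_i\to A_{i+1}\mid A_{i+1}$ for all $i\le n$, or $A_i\to A_i\mid A_{i+1}$ for all $i\le n$. In both cases $A_{n+1}\to\lambda$.*
2. Rows: *either $S\to B_1\cdots B_n$, or, for each $i\le n$, one of $E_i\to B_iE_{i+1}$ and $E_i\to E_{i+1}B_i$. Here the $B_i$ and $E_{n+1}$ are switches, not necessarily distinct.*
3. The bush: *$S\to S^n\mid\lambda$.*
4. Flowers: *skeletons with at most $2n+9$ rules, of arity at most three, that have a free set of $n$ rules.*
5. The tower: *$A_i\to A_{i+1}A_{i+1}$ for $i\le n$, where $A_{n+1}$ is a switch.*

**Theorem 6.1** *For each $n\ge2$, the skeletons with no obstruction of order $n$ as a minor have bounded essential locality.*

Related results on unavoidable structures in strongly connected digraphs appear in [11, 19]. We must also distinguish edges of the same rule from edges of different rules, and we argue directly.

**Proof:** "Bounded" will mean bounded by a function of $n$. Take a skeleton with no such minor and two of its derivations $\tau_1,\tau_2$. Let $K$ consist of the rules they use. We must bound $\beta(K)$.

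If the start symbol of $K$ is inflexible, then $\beta(K)=0$. Otherwise delete all occurrences of inflexible nonterminals and contract as long as possible, altering the two derivations accordingly. This preserves $\beta(K)$. Every rule is still used in $\tau_1$ or $\tau_2$, and the rule of every nonchoice now has arity at least two.

It suffices to bound the size of $K$. Step 1 bounds arities and paths of nonchoices. Step 2 bounds what cycles can repeat. Step 3 covers the rest of $K$ by boundedly many walks, and Step 4 bounds its depth.

To *keep* certain edges and rules will mean the following. Retain those rules and the rules containing those edges. Delete all other rules and all other occurrences, discard what is unreachable from the indicated start symbol, and contract as long as possible. In particular, a kept rule with no kept edge gets an empty body.

**Step 1.** Fix one *preferred* edge out of each nonchoice. From any vertex, preferred edges lead along a path to a choice.

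Let $P=A_0\cdots A_m$ be a path ending in a choice. For $i<m$, a *side edge* at $A_i$ is another occurrence in the rule by which $P$ leaves $A_i$. Follow it, and then follow preferred edges, until a vertex of $P$ or a choice is first met. We say that the side edge *lands* there. It is *forward* if it does not land on any of $A_0,\dots,A_i$.

**Claim 6.1** *Fewer than $n^2$ vertices of $P$ have a forward side edge.*

**Proof:** Otherwise select $n^2$ such vertices, with one forward side edge each, and divide them into $n$ consecutive groups of $n$. Call a selected edge *short* if it lands on $P$ no later than the last vertex of its group. Keep the edges of $P$ and the preferred edges out of vertices off $P$. Keep two rules of $A_m$ and of each choice off $P$, so that these become switches. In addition keep $n$ selected edges as follows, and start at the tail of the first.

If every group has a short edge, take one from each group. Both occurrences in the rule of such an edge lead by unary rules to the tail of the next one, or to $A_m$ in the case of the last. This gives the tower.

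Otherwise take the edges of a group with no short edge. Each leads by unary rules to a switch, and this gives a row. □

A path of nonchoices extends by preferred edges to a path ending in a choice. Each nonchoice on it has a side edge, which is forward because nonchoices form no cycle. Claim 6.1 therefore gives:

(∗) *A path or cycle containing boundedly many choices has bounded length.*

**Claim 6.2** *Every rule has arity less than $2n$.*

**Proof:** Suppose a rule of $C$ has $2n$ occurrences. Follow each, continuing by preferred edges, to the first choice. If $n$ of these routes end at $C$, keep them and a second rule of $C$. Otherwise $n$ routes end elsewhere, and we keep them and two rules of each endpoint. Starting at $C$, we obtain the bush or a row. □

**Step 2.** Call an occurrence a *seed* if another occurrence in the same rule lies on a cycle. A nonterminal is *iterated* if it is, or is reachable from, the target of a seed.

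**Claim 6.3** *Boundedly many rules are reachable from any iterated nonterminal.*

**Proof:** Let a rule $r$ of $C$ contain an edge $x$ of a cycle $Z$ and another edge $y$, with target $Y$. It suffices to treat $Y$. If $Y$ can reach $Z$, let $Q$ be a shortest path from $Y$ to $Z$. Let $W$ be the set of vertices of $Z$ and, if it exists, of $Q$.

The *base* consists of $y$ and the edges of $Z$ and $Q$. Each vertex of $W$ has exactly one rule containing base edges, its base rule. The base contains the cycle $Z$ and, if $Q$ exists, a second cycle that follows $y$, then $Q$, then $Z$ back to $C$. On each of these cycles select a choice, and one of its nonbase rules. Call these at most two rules *exits*.

We shall construct two minors with start symbol $C$, each with $n$ designated rules. Call a nonterminal *silent* if it has a derivation using no designated rule.

First suppose that $Q$ exists and that $n$ rules with heads in $W$ are neither base rules nor exits. Designate them, and keep them, the base and the exits. The targets of $x$ and $y$ can each reach an exit without applying $r$, so they are silent. Hence $C$ is silent, and so is all of $W$.

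By going round $Z$ repeatedly, we can produce any number of copies of $Y$ and terminate everything else silently. Each copy can independently reach any designated rule, leaving only silent nonterminals beside it. So the designated rules are free. As checked below, this minor is a flower, which is excluded. Thus, if $Q$ exists, fewer than $n+2$ nonbase rules have heads in $W$. By (∗) and Claim 6.2, $W$ then has boundedly many vertices, rules and outgoing edges.

Next let $e$ be any edge leaving $W$ if $Q$ exists, and let $e=y$ otherwise. Consider a path $P$ that starts at the target of $e$ and avoids $W$. Call a rule *spare* if its head is on $P$ and it contains no edge of $P$. Suppose there are $n+1$ spare rules, and shorten $P$ to end at the last of their heads. Keep these rules, $P$, $e$, the base and the exits. Designate all of the $n+1$ rules except one at the end of $P$.

The undesignated rule makes every vertex of $P$ silent, and $W$ is silent as before. Each copy of $Y$ can reach any designated rule through $e$. So the designated rules are again free.

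In both constructions at most $n+5$ vertices survive contraction: $C$, the tail of $e$, the heads of the exits, and at most $n+1$ other heads. Apart from one base or path rule per vertex, at most $n+4$ rules were kept. All arities are at most three. Both minors are therefore flowers.

It follows that every such $P$ has at most $n$ spare rules. Each choice on $P$ has a spare rule, and all rules of its last vertex are spare. By (∗) and Claim 6.2, the part of $K$ reached from $e$ while avoiding $W$ has bounded depth and boundedly many rules and edges at each vertex. Every rule reachable from $Y$ belongs to one of these parts or, if $Q$ exists, has its head in $W$. □

**Claim 6.4** *Let $Z$ be a cycle. Among the rules with head on $Z$ that contain no edge of $Z$, at most $n$ have an edge leading back to $Z$.*

**Proof:** Suppose there are $n+1$. Keep $Z$, one returning edge from each of $n$ of them, and the last rule with empty body. For each vertex off $Z$ that can reach $Z$, keep the first edge of a shortest path to $Z$. Starting on $Z$, a derivation can take the $n$ rules in any sequence and then stop. At most $2n+2$ rules survive contraction, so this is a flower. □

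**Step 3.** Let $U$ be the set of nonterminals that are not iterated. It is closed under predecessors. By Claim 6.3 we may assume that it contains the start symbol $S$. The nodes of $\tau_i$ with heads in $U$ then form a subtree containing the root. A *branch* is a route from the root to a leaf in one of these two subtrees, and a *fork* is a node with at least two children in its subtree.

No edge of the rule at a fork lies on a cycle, since all its other edges would then be seeds. View a branch as a walk in $K$. Stop it just after its last fork, erase its cycles, and extend it by preferred edges to a choice. The edges leaving forks lie on no cycle, so they all survive, and the extension cannot return to an earlier vertex. On the resulting path each fork supplies a side edge, which is forward because it too lies on no cycle.

By Claim 6.1, a branch has fewer than $n^2$ forks. By Claim 6.2, there are at most $p=2(2n)^{n^2}$ branches. Every rule with head in $U$ is used on one of them.

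Call a rule *leaving* if none of its edges leads back to its head. A branch uses at most one leaving rule in each strongly connected component, so each component within $U$ has at most $p$ leaving rules. With Claim 6.4, the vertices of a cycle in $U$ have at most $n+p$ rules besides those of the cycle. Consequently each vertex of $U$ has at most $n+p+1$ rules. By (∗), cycles in $U$ have length at most some bounded $c$.

**Step 4.** We first treat the choices that lie on no cycle.

**Claim 6.5** *At most $np^2$ choices in $U$ lie on no cycle.*

**Proof:** Such a choice appears at most once on each branch, so two branches apply different rules to it. If the claim fails, the same two branches do so at $n+1$ such choices $A_1,\dots,A_{n+1}$. As these lie on no cycle, both branches visit them in the same order, which we take to be the one listed.

Let $V_i$ consist of the vertices other than $A_i,A_{i+1}$ on walks from $A_i$ to $A_{i+1}$. Again because the $A_j$ lie on no cycle, the $V_i$ are pairwise disjoint and contain no $A_j$. For each $i\le n$, keep the two edges by which the branches leave $A_i$. For each vertex of $V_i$, keep the first edge of a shortest path to $A_{i+1}$. Keep one rule of $A_{n+1}$ and start at $A_1$. The result is a chain of the first form. □

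Now let $P$ be a shortest path from $S$ to a vertex of $U$. If $P$ is long enough, (∗) and Claim 6.5 give $n+1$ vertices on it, more than $2c$ apart, that lie on cycles $Z_1,\dots,Z_{n+1}$. These cycles lie in $U$. The distance from $S$ to any vertex of $Z_i$ is within $c$ of the distance to the selected vertex. Hence the cycles are disjoint, and $P$ finishes with each before it meets the next.

For $i\le n$, let $A_i$ be the last vertex of $P$ on $Z_i$. Keep $Z_i$ and the part of $P$ from $A_i$ to its first vertex on $Z_{i+1}$. Keep one rule of the final vertex so reached, and start at $A_1$. The two edges kept at $A_i$ belong to different rules, for otherwise the edge of $P$ would be a seed with target in $U$. The result is a chain of the second form, which is excluded.

So the vertices of $U$ are at bounded distance from $S$. Each has boundedly many rules, of bounded arity, so $U$ is bounded. Every other vertex is reached through one of the boundedly many edges leaving $U$. Claim 6.3 now bounds the size of $K$.

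Q.E.D.

## 7 Negative Results

Let $\mathcal K$ be a structural constraint on which $loc$ is unbounded. By Theorem 6.1 it contains an obstruction of every order. An obstruction other than a flower has minors of the same form and every smaller order. So $\mathcal K$ contains either flowers of all large orders, or obstructions of one other form and all orders. We give a reduction for each case.

Given a DNF formula with $s$ terms, number all literals from $1$ to $\ell$. Let $X$ be the set of literals true under the assignment $x$. Let $T_j$ be the set of literals whose negations do not appear in term $j$. Then $x$ satisfies the formula exactly when $X\subseteq T_j$ for some $j$.

**Lemma 7.1** *DNF reduces to the fillings of any family of flowers of all large orders.*

**Proof:** Place the members of a finite set $F$ at the fronts of the free rules, and leave every other position empty. The filling generates $F^*$.

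We record the number of a term by an offset within a run of $a$'s, a classical way of coding the states of an automaton (cf. [15]). Let $c_i=b^{2i+2}$ if $i\in X$ and $c_i=b^{2i+1}$ otherwise, and put
$$y(x)=b\,a^{s+1}c_1a^{s+1}\cdots c_\ell\,a^{s+1}b.$$
For $1\le j\le s$, writing $j'=s+1-j$, let $F$ contain
$$ba^j,\qquad a^{j'}b,\qquad a^{j'}b^{2i+1}a^j\ \ (1\le i\le\ell),\qquad a^{j'}b^{2i+2}a^j\ \ (i\in T_j).$$
A run of $b$'s shared between two factors would have length two, and $y(x)$ has no such run. So a factorization of $y(x)$ has one factor for each run of $b$'s. The runs of $a$'s force all factors to use the same $j$, which is possible exactly when $X\subseteq T_j$. □

For the remaining cases read $a$ and $b$ as opening and closing brackets. A *prime* is a nonempty balanced string with no nonempty proper balanced prefix. Every balanced string factors uniquely into primes.

**Lemma 7.2** *DNF reduces to the fillings of bushes.*

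**Proof:** Let $z_{ji}=aSb$ if $i\in T_j$ and $z_{ji}=ab$ otherwise. Take the grammar
$$S\to\prod_{j=1}^{s}\bigl(S\,z_{j1}\cdots z_{j\ell}\bigr)\ \Big|\ \lambda .$$
Put $p=s\ell$. Let $c_i=a(ab)^pb$ if $i\in X$ and $c_i=ab$ otherwise, and put
$$y(x)=(ab)^{p-\ell}c_1\cdots c_\ell\,(ab)^p.$$
Every string derived from $S$ is balanced. Each application of the long rule that is not enclosed in brackets contributes exactly $p$ primes. Since $y(x)$ has $2p$ primes, a derivation of it has two such applications. One is at the root, and the other is at the $j$-th unbracketed $S$ of the root, for some $j$.

The second application supplies the primes numbered $(j-1)\ell+1$ to $(j-1)\ell+p$. Thus $c_i$, which is prime number $p-\ell+i$, must be derived from $z_{s+1-j,\,i}$. This forces $X\subseteq T_{s+1-j}$. Conversely, that inclusion gives a derivation, because $S$ derives both $\lambda$ and $(ab)^p$. □

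Chains, rows and towers are handled by one construction. Write $\mathbf0=ab$ and $\mathbf1=aabb$, and measure lengths in primes. Given $m$, define the *markers*
$$q_i=\mathbf{11}\,\mathbf0^i\,\mathbf1\,\mathbf0^{m+1-i}\qquad(1\le i\le m),$$
each of length $\mu=m+4$. Put $u=m\mu$, and let $M$ be the least power of two with $M\ge18u$. Let $T$ be either $\{\lambda,ab\}$ or $(ab)^*$, and put $\Gamma=(TaTb)^M$. We use two facts.

(a) Every string of $\Gamma$ is balanced and has length at least $M$.

(b) A string over $\{\mathbf0,\mathbf1\}$ of length $M+e$ that contains $\mathbf0^{2e}$ belongs to $\Gamma$. This holds because $TaTb$ contains $\mathbf0$, $\mathbf1$ and $\mathbf{00}$.

**Lemma 7.3** *Given a partition of $\{1,\dots,h\}$ into intervals and sets $X_1,\dots,X_h\subseteq\{1,\dots,m\}$, one can compute in polynomial time a string $y$ such that, for all $i_1,\dots,i_h$,*
$$y\in\Gamma q_{i_1}\Gamma\cdots q_{i_h}\Gamma\iff\text{every interval contains some } t \text{ with } i_t\in X_t .$$

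**Proof:** Put $D=M+3u$. The string has length $(h+1)D+5u+\mu$ and contains $h$ *stations*, each with three *slots* $d=0,1,2$. If $q_i$ is present in slot $d$ of station $t$, it is preceded by exactly $tD+2du+i\mu$ primes. The slots of station $t$ are filled as follows.

- Slot 0 holds all markers, unless $t$ is first in its interval, when it is empty.
- Slot 1 holds the $q_i$ with $i\in X_t$.
- Slot 2 holds all markers, unless $t$ is last in its interval, when it is empty.

All other primes are $\mathbf0$. Since $\mathbf{11}$ appears only at the start of a placed marker, markers occur only where they were placed. A station spans $5u$ primes. There are at least $D-5u\ge16u$ consecutive $\mathbf0$'s before, between and after the stations.

The gap between $q_i$ in slot $d$ of one station and $q_{i'}$ in slot $d'$ of the next has length
$$M+\bigl(3+2(d'-d)\bigr)u+(i'-i-1)\mu .$$
This is less than $M$ if $(d,d')=(2,0)$, and lies in $[M,M+8u]$ otherwise. The prefix before any marker of station 1, and the suffix after any marker of station $h$, also have lengths in $[M,M+8u]$.

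Suppose $y$ belongs to the displayed language. By (a) and $M>5u$, the $h$ markers are matched in distinct stations, so $q_{i_t}$ is matched in station $t$. By (a) again, slot 2 is never followed directly by slot 0. An interval begins in slot 1 or 2 and ends in slot 0 or 1. It must therefore use slot 1 at some $t$, and there $i_t\in X_t$.

Conversely, select such a $t$ in each interval. Use slot 2 before it, slot 1 at it, and slot 0 after it. Every gap then belongs to $\Gamma$ by (b). □

**Lemma 7.4** *DNF reduces to the fillings of any family of chains, or of rows, of one form and all orders.*

**Proof:** Exchanging labels, we may learn a CNF formula with nonempty clauses instead. Let the markers name the $m$ literals. Write each clause as a list of exactly $m$ literals, with repetitions, and let $i_1,\dots,i_h$ be the concatenation of these lists. Take intervals of length $m$, and let every $X_t$ be the set of true literals. The string of Lemma 7.3 does not depend on the contents of the clauses, and it is accepted exactly when all clauses are satisfied.

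The language in that lemma has the form $Tw_1Tw_2\cdots Tw_n$, of polynomial size. The two chains generate it by the fillings
$$A_i\to w_iA_{i+1}\mid ab\,w_iA_{i+1}\qquad\text{and}\qquad A_i\to ab\,A_i\mid w_iA_{i+1}.$$
In a row with $n$ occurrences of switches, fill each switch as $B\to\lambda\mid ab$. Then place $w_i$ just after the occurrence that comes $i$-th from the left in the derivation tree. □

**Lemma 7.5** *JUNTA reduces to the fillings of towers.*

**Proof:** Let the target be $g(x_{v_1},\dots,x_{v_k})$, and put $v_j=1$ for $k<j\le2k$. We fill a tower from the bottom. The switch generates $T=\{\lambda,ab\}$, the next level generates $TaTb$, and $\log_2M$ further levels generate $R_0=\Gamma$. The last $2k$ levels generate
$$R_j=R_{j-1}\,q_{v_j}\,R_{j-1}.$$
The language $R_{2k}$ has the form in Lemma 7.3, with $h=4^k-1$ and $i_t=v_{\rho(t)}$. Here $2^{\rho(t)-1}$ is the largest power of two dividing $t$.

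Cut $\{1,\dots,h\}$ after each multiple of $2^k$, and index the $2^k$ intervals by $c\in\{0,1\}^k$. On each interval $\rho$ takes all the values $1,\dots,k$. For $t$ in interval $c$, put
$$X_t=\begin{cases}\{1,\dots,m\}&\text{if }g(c)=1,\\ \{i: x_i\ne c_{\rho(t)}\}&\text{if }g(c)=0\text{ and }\rho(t)\le k,\\ \emptyset&\text{otherwise.}\end{cases}$$
These sets depend only on $x$ and $g$. Interval $c$ meets the condition of Lemma 7.3 exactly when $g(c)=1$ or $(x_{v_1},\dots,x_{v_k})\ne c$. All intervals do so exactly when $g(x_{v_1},\dots,x_{v_k})=1$. □

**Proof of Theorem 3.1(ii):** JUNTA is a special case of DNF, so in every case it reduces to $CFG(\mathcal K)$. Lemma 2.1 then excludes polynomial learnability.

For statistical queries, take $g$ to be parity on $k=\lfloor\log_2m\rfloor$ bits. There are $J=\binom mk$ such targets, pairwise uncorrelated under the uniform distribution. By [4], learning $J$ pairwise uncorrelated targets to error $1/4$ with tolerance at least $J^{-1/3}$ takes $\Omega(J^{1/3})$ queries. Since $J$ is superpolynomial in $m$, no polynomial statistical query learner exists.

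Q.E.D.

The proof gives the stronger reduction from DNF whenever $\mathcal K$ has unbounded essential locality and omits some tower. The individual reductions also settle several very small classes.

**Corollary 7.1** *Each of the following classes is at least as hard to learn as DNF: grammars with one nonterminal and two rules; nonrecursive grammars with two nonterminals and three rules; right linear grammars with one nonterminal.*

These follow from Lemmas 7.2, 7.4 and 7.1 respectively. Finally, the only linear obstructions are chains and linear flowers, and our fillings of them are right linear. This gives the classification for automata as well.

**Corollary 7.2** *If all skeletons in $\mathcal K$ are linear, Theorem 3.1 also holds for the right linear fillings alone, that is, for finite automata with transitions labeled by strings.*

## 8 Conclusions

We have shown that locality, introduced as one sufficient condition for feasible learning, is also necessary among structural constraints. This holds unconditionally for statistical queries, and under Assumption 2.1 for arbitrary polynomial learners. Whenever such a constraint permits learning, each of its grammars is equivalent to a polynomially wide union of grammars with boundedly many rules and occurrences. The boundary is the same for finite automata, context free grammars and mildly context sensitive grammars, so it is determined by the shape of derivations and not by generative power.

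A theory of feasible acquisition that goes beyond local languages must therefore use something other than a structural constraint. It may restrict how terminal strings signal structure, restrict the distribution of examples, or give the learner further information. We leave open the corresponding classification for learners with membership queries.
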